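# How Many Seasons Does It Take to Detect an Era? Minimax Limits for Structural Competitive Balance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Xu and Hu (2026) measure competitive balance by a structural radius, the total of the absolute ability gaps in a league. Seasons in one era share this radius but not their rankings. We determine how accurately a shared radius can be learned when no distribution is assumed for the abilities. Suppose that $N$ teams each play $n$ round-robin matches in each of $T$ seasons, under an ordered Bradley–Terry model with bounded parameters. For large $N$ and $\log T\le N/\log^7N$, the minimax error for the radius per pair has order $\{n\log(NT)\}^{-1/2}$. In the corresponding range of small changes $\Delta$, detecting a change between eras takes $\exp\{\Theta(1/(n\Delta^2))\}$ seasons. The average signal-to-noise ratio, by contrast, can be estimated at rate $(nNT)^{-1/2}$. The lower bound rests on random leagues whose radius equals a prescribed value exactly, while their results are almost independent of that value. The restriction on $T$ is sharp up to the power of the logarithm: for a double round robin with $N\log^5N\le\log T\le N^2$, we construct an estimator with error $O(\log^5N/\log T)$.

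## 1 Introduction

Paired comparisons are used to rank teams, players and language models, usually through the model of Bradley and Terry (1952). In sport, the spread of abilities often matters more than their order, since it determines how competitive a league is. One season measures this spread imprecisely. It is therefore natural to pool seasons, even though the teams change from year to year.

Li, Xu and Hu (2026) propose a specific way to pool. Their abilities are Gaussian vectors projected onto a polytope. When its constraint binds, the radius of the polytope equals $\sum_{i<j}|\theta_i-\theta_j|$. Seasons in one regime have exactly the same radius, while rankings and tiers are free to change. The authors prove an inverse-square law for the number of matches needed to detect a departure from parity. Under a monotonicity assumption, they also show that different radii produce different distributions of results. Neither result says how many seasons are needed to tell two positive radii apart.

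The closest theory concerns nonsmooth functionals. Following Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011) showed that the average absolute value of $N$ unrestricted normal means has minimax error of order $(\log N)^{-1/2}$. Collier, Comminges and Tsybakov (2020) treat sparse means. In paired comparisons, Diel, Le Corff and Lerasle (2020) estimate an ability distribution, and Aiyer and Shao (2026) use moment matching to bound the repetitions needed to learn an average signed gap.

These arguments do not cover an era. Moment-matching priors with independent coordinates give a radius that fluctuates between seasons, so they violate the constraint that defines the problem. Permutation priors (Han and Niles-Weed, 2024) respect it, but they fix the entire ability profile. We need priors that fix the radius exactly and whose seasonal distributions of results agree to within $1/T$, where $T$ may be nearly exponential in $N$.

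We build such priors by feedback. Teams are drawn in groups from laws that change the expected radius but have almost no effect on results. Each group corrects the random error left by the previous one. A final group, placed on a projected regular polygon, removes the remaining error exactly.

We make three contributions, all for large leagues with bounded parameters. First, we obtain the minimax rate $\{n\log(NT)\}^{-1/2}$ for $\log T\le N/\log^7N$. The case $T=1$ is a paired-comparison analogue of the Cai–Low rate. The main point is that exact sharing of the radius over all these seasons improves only the logarithm.

Second, we derive an exponential law for the number of seasons needed to detect a small change. Over the same range of $T$, the signal-to-noise ratio of Lopez, Matthews and Baumer (2018) can be pooled at the usual square-root rate.

Third, we show that the logarithmic law fails for the double round robin once $\log T$ exceeds $N$ by a polylogarithmic factor. The estimator combines the rational approximation of Newman (1964), the clearing of denominators used by Beigel, Reingold and Spielman (1995), and one-round approximate sorting (Pippenger, 1987; Alon and Azar, 1988). A similar cutoff at the number of coordinates appears in the threshold-degree lower bound of Bouland et al. (2017).

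## 2 Motivating Problem

**Observation model.** In each season, each of $N$ teams hosts every other team $m\ge1$ times. A team therefore plays $n=2m(N-1)$ matches, and $m=1$ is the double round robin of the English Premier League. Matches are independent given the parameters. When $i$ hosts $j$ in season $t$, the result $y\in\{-1,0,1\}$ satisfies

$$\Pr(y=1)=\sigma(\theta_{ti}-\theta_{tj}+\eta_t-\kappa),\qquad \Pr(y\ge0)=\sigma(\theta_{ti}-\theta_{tj}+\eta_t+\kappa),\tag{1}$$

where $\sigma(u)=1/(1+e^{-u})$. Fix $B>0$. The home effects and the draw threshold are unknown, with $|\eta_t|\le B$ and $0\le\kappa\le B$. The abilities lie in

$$\Theta=\{\theta\in\mathbb R^N:\mathbf 1^\top\theta=0,\ \max_{i,j}|\theta_i-\theta_j|\le B\}.$$

**Eras.** The radius and the normalized radius are

$$r(\theta)=\sum_{i<j}|\theta_i-\theta_j|,\qquad \tilde r(\theta)=r(\theta)\Big/\binom N2 .$$

An *era of radius* $\rho$ is a choice of parameters for $T$ seasons with $\tilde r(\theta_t)=\rho$ for every $t$. The $\theta_t$ are otherwise arbitrary, so they are incidental parameters in the sense of Neyman and Scott (1948). The minimax risk is

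$$\mathcal R(N,m,T)=\inf_{\hat\rho}\ \sup_{\text{eras}}\ \mathbb E|\hat\rho-\rho| .$$

This setting raises three questions.

* **(Q1)** How accurately can the radius of an era be estimated?
* **(Q2)** How many seasons are needed to detect a change between eras?
* **(Q3)** When does it help that the radius is exactly the same in every season?

Throughout, $c$, $C$ and $N_0$ are positive constants that may change between occurrences. They depend only on $B$ and, where it appears, on the parameter $\tau$ below.

## 3 Minimax Limits for the Structural Radius

### 3.1 The optimal rate

Write $\psi=\{n\log(NT)\}^{-1/2}$, and consider the range

$$N\ge N_0,\qquad m\ge1,\qquad 0\le\log T\le N/\log^7N.\tag{2}$$

**Theorem 3.1 (Logarithmic pooling law).** *Under (2),*

$$c\psi\le\mathcal R(N,m,T)\le C\psi .$$

*Moreover, whenever $N\ge N_0$ and $\log(NT)\le n$, the average $T^{-1}\sum_t\tilde r(\theta_t)$ can be estimated with root mean squared error at most $C\psi$, uniformly over all $\theta_1,\dots,\theta_T\in\Theta$.*

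This answers (Q1). It also shows that, in the range (2), knowing that the seasonal radii are equal does not improve the order of the risk.

### 3.2 Indistinguishable eras

The lower bound holds locally around any configuration with a large isolated tier. For $0<\tau\le1$, call $\theta^0\in\Theta$ *$\tau$-tiered* if:

* at least $\tau N$ teams share one ability;
* every other ability differs from that one by at least $\tau$;
* $\max_{i,j}|\theta^0_i-\theta^0_j|\le B-\tau$.

Parity is an example. For suitable $B$, so are the large-league versions of the two-tier and three-tier designs simulated by Li, Xu and Hu.

**Theorem 3.2 (Indistinguishable eras).** *Assume (2), and let $\theta^0$ be $\tau$-tiered. There are an interval $I$ of length at least $c\psi$ and distributions $\Pi_\rho$ on $\Theta$, for $\rho\in I$, with the following properties.*

1. *Under $\Pi_\rho$, almost surely $\tilde r(\theta)=\rho$ and $\|\theta-\theta^0\|_\infty\le C(\log^2N)\sqrt{\log(NT)/n}$.*
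2. *Fix the home effects and the threshold. Let $P_\rho$ be the law of all results when $\theta_1,\dots,\theta_T$ are drawn independently from $\Pi_\rho$. There is a law $Q$ such that $\mathrm{TV}(P_\rho,Q)\le1/N$ for every $\rho\in I$.*

Under (2), the neighbourhood in part 1 shrinks to a point as $N\to\infty$.

**Remark 3.3 (Other schedules and margins).** The proof uses only that each team plays at most $n$ matches per season. With the radius still defined over all pairs, the lower bound therefore holds for every such schedule. It also holds if the latent logistic margin of each match is observed. Neither redesigning the schedule nor recording these margins improves the order.

### 3.3 Detection and interval estimation

Suppose we observe two eras of $T$ seasons each, with radii $\rho$ and $\rho'$ and a known boundary between them. Let $T^*(\Delta)$ be the least $T$ for which some test of $\rho=\rho'$ against $|\rho-\rho'|\ge\Delta$ has both worst-case error probabilities at most $1/4$.

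**Corollary 3.4 (Exponential detection law).** *There is $c_*>0$, depending only on $B$, such that for $N\ge N_0$ and $(\log^7N)/N\le n\Delta^2\le c_*/\log N$,*

$$\exp\Big(\frac{c}{n\Delta^2}\Big)\le T^*(\Delta)\le\exp\Big(\frac{C}{n\Delta^2}\Big).$$

An inverse-square law thus survives for the length of a season, since $n$ must have order $\Delta^{-2}/\log(NT)$. Matches played in other seasons contribute only through the logarithm.

**Corollary 3.5 (Short intervals undercover).** *Under (2), an interval estimator whose length never exceeds $L$ covers $\rho$ with probability at most $CL/\psi+1/N$ in some era.*

The corollary applies to any procedure, including Bayesian credible intervals.

### 3.4 Comparison with the signal-to-noise ratio

Li, Xu and Hu relate the radius to $\mathrm{SNR}(\theta)=3\pi^{-2}N^{-1}\sum_i\theta_i^2$. The two measures respond very differently to pooling.

**Proposition 3.6 (Square-root pooling).** *Under (2), the average $T^{-1}\sum_t\mathrm{SNR}(\theta_t)$ can be estimated with root mean squared error at most $C(nNT)^{-1/2}$, uniformly over all $\theta_1,\dots,\theta_T\in\Theta$.*

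The difference comes from the corner of the absolute value at zero. The same corner gives the projection prior its exact ties.

## 4 Very Long Eras via Approximate Sorting

The restriction on $T$ in Theorem 3.1 is needed. In sufficiently long eras, a shared radius can be estimated at a faster rate.

**Theorem 4.1 (Failure of the logarithmic law).** *For the double round robin, if $N\ge N_0$ and $\log T\ge N\log^5N$, then*

$$\mathcal R(N,1,T)\le\frac{C\log^5N}{\min(\log T,\,N^2)} .$$

*In particular, $\mathcal R(N,1,T)/\psi\to0$ as $N\to\infty$, uniformly for $N\log^{11}N\le\log T\le N^2$.*

For $m=1$, the logarithmic law therefore holds up to $\log T=N/\log^7N$ and fails at $\log T=N\log^{11}N$. At $\log T=N^2$ it would predict an error of order $N^{-3/2}$, whereas the error is at most $CN^{-2}\log^5N$.

The estimator shows how exact sharing can be used, which is the subject of (Q3). Every positively weighted average of the seasonal radii equals $\rho$, even when the weights are tiny and depend on the unknown abilities. We use this freedom to clear the denominators of rational approximations to the sign function. These approximations compare teams along the edges of an expanding graph, and transitivity then orders most other pairs. For an ordered pair the absolute value is no longer needed.

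## 5 Discussion

Over a nearly exponential range of era lengths, the worst-case accuracy of the structural radius is governed by the length of a season and only logarithmically by the number of seasons. Faster learning in this range requires information about the shape of the ability vector. The Gaussian projection prior of Li, Xu and Hu supplies such information. Our results do not contradict their analysis under that prior; they show what can be guaranteed from the shared radius alone.

There are several limitations. The statements concern large $N$, and the constants give no numerical conclusion for a twenty-team league or for the Premier League eras that those authors report. The lower bound is attained near large tiers, and well-separated abilities may be easier. We have no matching lower bound for Theorem 4.1. Its estimator locates the limit of Theorem 3.1 and is not a practical method.

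## References

Aiyer, S. and H. Shao (2026). How many repeated pairwise comparisons are needed for ranking under heterogeneity? arXiv:2610.10795.

Alon, N. and Y. Azar (1988). Sorting, approximate sorting, and searching in rounds. *SIAM J. Discrete Math.* 1, 269–280.

Beigel, R., N. Reingold and D. Spielman (1995). PP is closed under intersection. *J. Comput. System Sci.* 50, 191–202.

Bouland, A., L. Chen, D. Holden, J. Thaler and P. N. Vasudevan (2017). On the power of statistical zero knowledge. *Proc. FOCS.* arXiv:1609.02888.

Bradley, R. A. and M. E. Terry (1952). Rank analysis of incomplete block designs: I. *Biometrika* 39, 324–345.

Cai, T. T. and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39, 1012–1041.

Caron, F. and A. Doucet (2012). Efficient Bayesian inference for generalized Bradley–Terry models. *J. Comput. Graph. Statist.* 21, 174–196.

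Collier, O., L. Comminges and A. B. Tsybakov (2020). On estimation of nonsmooth functionals of sparse normal means. *Bernoulli* 26. arXiv:1805.10791.

DeVore, R. A. and G. G. Lorentz (1993). *Constructive Approximation.* Springer.

Diel, R., S. Le Corff and M. Lerasle (2020). Learning the distribution of latent variables in paired comparison models with round-robin scheduling. *Bernoulli* 26. arXiv:1707.01365.

Han, Y. and J. Niles-Weed (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

Ingham, A. E. (1934). A note on Fourier transforms. *J. London Math. Soc.* 9, 29–32.

Lepski, O., A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 221–253.

Li, X., M. Xu and G. Hu (2026). When do sports leagues stop being competitive? Bayesian detection of competitive-balance eras from match-level data. arXiv:2611.07335.

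Lopez, M. J., G. J. Matthews and B. S. Baumer (2018). How often does the best team win? A unified approach to understanding randomness in North American sport. *Ann. Appl. Stat.* 12, 2483–2516.

Newman, D. J. (1964). Rational approximation to $|x|$. *Michigan Math. J.* 11, 11–14.

Neyman, J. and E. L. Scott (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16, 1–32.

Pippenger, N. (1987). Sorting and selecting in rounds. *SIAM J. Comput.* 16, 1032–1038.

Rasch, G. (1961). On general laws and the meaning of measurement in psychology. *Proc. Fourth Berkeley Symp.* 4, 321–333.

# Supplementary Material

## A Proofs for Section 3

### A.1 Upper bounds

We remove the nuisance parameters by the conditioning device of Rasch (1961). Fix a season and a pair $i\ne j$. For a third team $l$, pair the $u$th home match of $i$ against $l$ with the $u$th home match of $j$ against $l$. Let the *contrast* $\epsilon\in\{-1,0,1\}$ be the first home-win indicator minus the second.

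The odds ratio of the two home wins is $e^{\theta_i-\theta_j}$. Hence

$$\mathbb E\epsilon=\omega x_{ij},\qquad \mathbb E|\epsilon|=\omega,\qquad x_{ij}=\tanh\{(\theta_i-\theta_j)/2\},\tag{A1}$$

where $\omega$ depends on the two matches and is at least $\omega_0=\sigma(-3B)$. The pair has $m(N-2)$ independent contrasts. Put $F=2\operatorname{artanh}$ and $x_0=\tanh(B/2)$, so that $\theta_i-\theta_j=F(x_{ij})$ and $|x_{ij}|\le x_0<1$.

**Lemma A.1 (Pair estimators).** *From any $v$ contrasts of a pair one can form:*

1. *for each integer $1\le d\le\omega_0v/4$, an estimator of $|\theta_i-\theta_j|$ with absolute bias at most $C/d$ and variance at most $Cd^{-2}e^{Cd^2/v}$;*
2. *estimators of $\theta_i-\theta_j$ and of its square, with absolute bias at most $Ce^{-cv}$ and variance at most $C/v$.*

*Proof.* Write $x=x_{ij}$, and let $V$ be the number of nonzero contrasts. Given which contrasts are nonzero, they are independent signs $\epsilon_1,\dots,\epsilon_V$ with mean $x$. Chernoff's bound gives $\Pr(V<\omega_0v/2)\le e^{-\omega_0v/8}$.

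Let $P(z)=\sum_{p\le d}\alpha_pz^p$ with $d\le\omega_0v/4$, and let $\mathsf e_p$ denote the $p$th elementary symmetric polynomial. Set $\hat P=0$ if $V<\omega_0v/2$. Otherwise set

$$\hat P=\sum_{p\le d}\alpha_p\frac{\mathsf e_p(\epsilon_1,\dots,\epsilon_V)}{\binom Vp}=\sum_{p\le d}\frac{P^{(p)}(x)}{p!}\,\frac{\mathsf e_p(\epsilon_1-x,\dots,\epsilon_V-x)}{\binom Vp}.$$

The two expressions agree because both are symmetric, affine in each argument, and equal to $P$ on the diagonal.

The terms on the right are conditionally orthogonal, and $\mathsf e_p(\epsilon_1-x,\dots,\epsilon_V-x)$ has conditional second moment at most $\binom Vp$. Also $p!\binom Vp\ge(\omega_0v/4)^p$. Thus, if $|P(x)|\le C$,

$$|\mathbb E\hat P-P(x)|\le Ce^{-cv},\qquad \mathbb E\{\hat P-P(x)\}^2\le\sum_{p=1}^d\frac{P^{(p)}(x)^2}{p!}\Big(\frac4{\omega_0v}\Big)^p+Ce^{-cv}.\tag{A2}$$

For part 1 we use the Jackson kernel. This is a nonnegative even trigonometric polynomial of degree at most $d$, with unit mass and first absolute moment at most $C/d$ on $[-\pi,\pi]$ (DeVore and Lorentz, 1993, Chapter 7). Convolve it with the Lipschitz function $u\mapsto\min\{|F(\cos u)|,B\}$. The result is $P(\cos u)$ for a polynomial $P$ of degree at most $d$, and $\big|P-|F|\big|\le C/d$ on $[-x_0,x_0]$.

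Convolution does not increase the Lipschitz constant. So the trigonometric polynomial $\sin u\,P'(\cos u)$ is bounded by $C$ for real $u$. By the maximum principle it is bounded by $Ce^{d|\operatorname{Im}u|}$ for complex $u$. It follows that $|P'(z)|\le Ce^{Cd|z-x|}$ for complex $z$ with $|z-x|\le c$.

Cauchy's estimate on the circle of radius $cp/d$ now gives $|P^{(p)}(x)|\le C(Cd)^{p-1}$ for $1\le p\le d$. Substituting into (A2) proves part 1.

For part 2, let $P$ be the Taylor polynomial at zero of $F$ or $F^2$, of degree $d=\lfloor c_1v\rfloor$. Its error on the disc $|z|\le(1+x_0)/2$ is at most $Ce^{-cd}$. Cauchy's estimate gives $|P^{(p)}(x)|\le C^pp!$ for $p\ge1$. The sum in (A2) is therefore at most $\sum_{p=1}^dp!\,(C/v)^p$. For small $c_1$, each term is at most half the preceding one, so the sum is at most $C/v$. ∎

*Proof of the upper bounds in Theorem 3.1 and Proposition 3.6.* Take $v=m(N-2)$, which has order $n$. Average the estimator of Lemma A.1(1) over all pairs and seasons.

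The estimator for a pair depends only on the home results of its two teams. Estimators for disjoint pairs or different seasons are therefore independent. The average has mean squared error at most

$$Cd^{-2}\{1+e^{Cd^2/n}/(NT)\}.$$

Choose $d=\lfloor c\sqrt{n\log(NT)}\rfloor$ with $c$ small. This is admissible when $N\ge N_0$ and $\log(NT)\le n$, and it makes the display at most $C\psi^2$.

For Proposition 3.6, use $N^{-1}\sum_i\theta_i^2=N^{-2}\sum_{i<j}(\theta_i-\theta_j)^2$ and Lemma A.1(2). The mean squared error is at most $C/(nNT)+Ce^{-cn}$, which is at most $C/(nNT)$ under (2). ∎

### A.2 Two perturbations that are nearly invisible

Assume (2) for the rest of this appendix, and set

$$k=\lceil3\log(NT)\rceil\le\frac{4N}{\log^7N},\qquad h_0=(4nk)^{-1/2},\qquad w=(4n)^{-1/2}.$$

We use the exponential-clock representation of the Bradley–Terry model (see Caron and Doucet, 2012). Give team $i$ independent exponential clocks of rate $e^{\theta_i}$, one for each of its $n$ matches. If $E_i$ and $E_j$ are the clocks used in a match, then $\log(E_j/E_i)$ equals $\theta_i-\theta_j$ plus a standard logistic variable. Adding the home effect and thresholding at $\pm\kappa$ produces (1).

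Call the sum of a team's clocks its *signal*. Given the signals, the law of the clocks does not involve $\theta$. The results are thus obtained from the signals by a Markov kernel free of $\theta$, and it suffices to make the signals indistinguishable.

Given $\theta$, the signals are independent. A team of ability $u$ has signal density

$$f_u(z)=e^{nu}z^{n-1}\exp(-e^uz)/\Gamma(n),\qquad z>0 .$$

This is entire in $u$. For real $u$ and $|y|\le1$, direct integration gives

$$\|f_{u+\mathrm iy}\|_1=(\cos y)^{-n}\le e^{ny^2}.\tag{A3}$$

**Lemma A.2 (Oscillating family).** *There are absolute constants $C_1,C_2,c_2>0$ for which the following holds. With $\lambda=C_1\log^2N$, there are probability laws $\mu_s=\mu_0+s\nu$, $|s|\le1$, on $[-k\lambda,k\lambda]$ such that:*

1. *The function $\phi(y)=\int|x-y|\,\nu(dx)$ satisfies $\phi(0)\ge c_2$ and $|\phi|\le C_2$. It vanishes for $|y|\ge k\lambda$.*
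2. *For $0<h\le h_0$, we have $\|\int f_{hx}\,\nu(dx)\|_1\le Ce^{-k}$.*
3. *If $\Phi$ is a function of $b\ge k$ independent draws from $\mu_s$, and is 1-Lipschitz in each, then $\Pr(|\Phi-\mathbb E\Phi|>C\lambda\sqrt{bk})\le2e^{-k}$.*

*Proof.* We use the product construction of Ingham (1934). Let $a_j$ be proportional to $1/\{j\log^2(j+1)\}$, with $\sum_{j\ge1}a_j=1/2$. Define the probability density

$$g(x)=g_0\prod_{j\ge1}\Big(\frac{\sin a_jx}{a_jx}\Big)^2 .$$

It is even and entire. Since $|\sin z/z|\le e^{|\operatorname{Im}z|}\min(1,1/|z|)$,

$$|g(x+\mathrm iy)|\le Ce^{|y|}/(1+x^2).\tag{A4}$$

For real $x$, at least $c|x|/\log^2(|x|+2)-1$ factors have $a_j|x|\ge e$. Hence, for a suitable $C_1$,

$$g(x)\le Ce^{-2\beta(x)},\qquad \beta(x)=\frac{|x|}{C_1\log^2(|x|+2)}.$$

For large $N$ we have $k\lambda+2\le N$. So $\beta(x)\ge|x|/\lambda$ for $|x|\le k\lambda$, and $\beta(x)\ge k$ for $|x|\ge k\lambda$. Since $e^{-\beta}$ is integrable,

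$$\int_{|x|\le k\lambda}e^{|x|/\lambda}g(x)\,dx\le C,\qquad \int_{|x|>k\lambda}g(x)\,dx\le Ce^{-k}.\tag{A5}$$

The function $g/g_0$ is the characteristic function of a symmetric variable $\zeta\in[-1,1]$, namely a sum of independent uniform variables. Thus $g(x)\cos2x=g_0\mathbb E\cos\{(2+\zeta)x\}$. As $\delta\downarrow0$, uniformly for $u\in[1,3]$,

$$\int e^{-\delta|x|}\cos ux\,dx=\frac{2\delta}{\delta^2+u^2}\to0,\qquad \int|x|e^{-\delta|x|}\cos ux\,dx=\frac{2(\delta^2-u^2)}{(\delta^2+u^2)^2}\to-\frac2{u^2}.$$

It follows that $\int g(x)\cos2x\,dx=0$ and $-\int|x|g(x)\cos2x\,dx\ge2g_0/9$. Let $X$ have density $g(x)(1-s\cos2x)$, and let $\mu_s$ be the law of $X\mathbf 1\{|X|\le k\lambda\}$. This law is affine in $s$.

*Part 1.* For large $N$, $\phi(0)\ge g_0/9$. The measure $\nu$ has total mass zero, so $|\phi(y)|\le\int|x|\,|\nu|(dx)\le\int|x|g(x)\,dx$. It is also symmetric, so it annihilates affine functions. Hence $\phi(y)=0$ for $|y|\ge k\lambda$.

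*Part 2.* By (A5), it suffices to bound the $L^1(dz)$ norm of $\int f_{hx}(z)g(x)e^{2\mathrm ix}\,dx$. Move the contour to $\operatorname{Im}x=2k$. This is allowed by (A4), because $2kh\le1$ makes $f_{hx}(z)$ bounded on the strip for each $z$. By (A3) and (A4), the norm is at most

$$e^{-4k}\cdot Ce^{2k}\cdot e^{4nh^2k^2}\le Ce^{-k}.$$

*Part 3.* The $l$th Doob martingale difference $\xi_l$ of $\Phi$ satisfies $|\xi_l|\le|X_l|+\mathbb E|X_l|$, where $X_l$ is the $l$th draw. By (A5) and the inequality $e^t\le1+t+t^2e^{|t|}$, the conditional mean of $e^{u\xi_l}$ is at most $e^{Cu^2\lambda^2}$ for $|u|\le1/(2\lambda)$. Apply Markov's inequality with $u=\pm\sqrt{k/b}/(2\lambda)$. ∎

**Lemma A.3 (Rotating polygon).** *Let $q=4k$. Given an angle $\alpha$, assign $q$ teams the abilities $w\cos\{\alpha+2\pi(l+U)/q\}$, $l=1,\dots,q$, where $U$ is uniform on $\{1,\dots,q\}$. Put*

$$H_y(\alpha)=\sum_{l=1}^q|\cos(\alpha+2\pi l/q)-y| .$$

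1. *The joint density of the $q$ signals is within $4e^{-2k}$ in $L^1$ of a density that does not depend on $\alpha$.*
2. *$H_0(\pi/q)-H_0(0)\ge\pi/q$.*
3. *Each $H_y$ has oscillation at most $9/q$, and is constant if $|y|\ge1$. The sum of the absolute gaps within the group has oscillation at most $9w$ as a function of $\alpha$.*

*Proof.* The product density $K_\alpha=\bigotimes_lf_{w\cos(\alpha+2\pi l/q)}$ is entire and $2\pi$-periodic in $\alpha$. By (A3), for real $\alpha$,

$$\|K_{\alpha\pm\mathrm i}\|_1\le\exp(qnw^2\sinh^21)\le e^{q/2}.$$

Its $p$th Fourier coefficient therefore has $L^1$ norm at most $e^{q/2-|p|}$. Averaging over $U$ retains only the coefficients with $q\mid p$. Those with $p\ne0$ have total norm at most $4e^{-q/2}$, and the coefficient with $p=0$ is a density. This proves part 1.

Summing the cosines gives $H_0(\alpha)=2\cos(\alpha-\pi/q)/\sin(\pi/q)$ for $0\le\alpha\le2\pi/q$. The difference in part 2 is thus $2\tan\{\pi/(2q)\}\ge\pi/q$.

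The derivative of $|\cos\alpha-y|$ has total variation at most $8$ over a period. So the $p$th Fourier coefficient of $|\cos\alpha-y|$ has modulus at most $4/(\pi p^2)$. Hence $H_y$ differs from its mean by at most

$$2q\sum_{p\ge1}\frac4{\pi p^2q^2}=\frac{4\pi}{3q}<\frac9{2q}.$$

If $|y|\ge1$, then $H_y=q|y|$. Finally, the sum of the gaps within the group equals

$$w\sum_{d=1}^{q-1}\sin(\pi d/q)\,H_0(\alpha+\pi d/q-\pi/2),$$

whose oscillation is at most $9w$. ∎

### A.3 Steering the radius

*Proof of Theorem 3.2.* The radius and the law of the results are invariant under translation. We may therefore put the large tier at ability zero and centre the vector at the end. Teams outside this tier keep their abilities.

*Groups.* Set

$$\gamma=\tau\min\Big\{\frac1{72},\frac{c_2}{8C_2}\Big\},\qquad J=\lceil2\log_2N\rceil,\qquad b_j=\lfloor\gamma N/j^2\rfloor,\qquad h_j=2^{-j}h_0 .$$

Within the tier, choose disjoint groups $G_1,\dots,G_J$ of sizes $b_1,\dots,b_J$, and a polygon group of size $q$. For large $N$ these contain at most $2\gamma N$ teams in total. The other $A\ge\tau N/2$ teams of the tier stay at zero.

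The abilities in $G_j$ will be $h_j$ times independent draws from $\mu_{s_j}$, where $s_j$ depends on the earlier groups. The polygon will have an angle that depends on all of $G_1,\dots,G_J$. No team moves by more than

$$\max(k\lambda h_0,w)\le C(\log^2N)\sqrt{k/n}\le C\log^{-3/2}N.\tag{A6}$$

For large $N$ this is at most $\tau/2$. The centred vector then lies in $\Theta$ and satisfies the stated distance bound.

Choose $\alpha_0\in(0,\pi/q)$ so that $H_0(\alpha_0)$ is midway between $H_0(0)$ and $H_0(\pi/q)$. For $0\le j\le J$, let $V_j$ be the expected value of $r(\theta)$ when $G_1,\dots,G_j$ are held at their realized abilities and all later groups are drawn independently with $s=0$ and $\alpha=\alpha_0$. Then $V_0$ is deterministic.

*The correction available to a group.* Let $\Psi_j(s)$ be the conditional mean of $V_j$, given the earlier groups, when $s_j=s$. Then $\Psi_j(0)=V_{j-1}$. Expanding $r$ over pairs gives

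$$\Psi_j(s)-V_{j-1}=s\,b_jh_j\Big\{\sum_{l\notin G_j}\mathbb E\,\phi(\theta_l/h_j)+\frac{b_j-1}2\int\phi\,d(\mu_0+\mu_s)\Big\},$$

where the expectation is over the later groups.

Apply Lemma A.2(1) to the expression in braces. Teams outside the tier contribute zero, by (A6). The stationary teams of the tier contribute at least $c_2\tau N/2$. All remaining terms contribute at most $2\gamma NC_2\le c_2\tau N/4$ in absolute value. Since $\Psi_j$ is continuous,

$$\Psi_j([-1,1])\supseteq[V_{j-1}-D_j,\ V_{j-1}+D_j],\qquad D_j=c_2\tau Nb_jh_j/4.\tag{A7}$$

*Feedback.* Fix a target $r^*\in[V_0-D_1,V_0+D_1]$. If $|V_{j-1}-r^*|\le D_j$, let $s_j$ be the smallest solution of $\Psi_j(s)=r^*$ in $[-1,1]$, which exists by (A7). Otherwise set $s_j=0$.

The variable $V_j$ is $Nh_j$-Lipschitz in each of the $b_j$ new draws, and $b_j\ge cN/\log^2N\ge k$. In the first case, Lemma A.2(3) therefore shows that, with conditional probability at least $1-2e^{-k}$,

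$$|V_j-r^*|\le CNh_j\lambda\sqrt{b_jk}\le CD_j\lambda\sqrt{k/b_j}\le CD_j\log^{-1/2}N\le D_j/16 .$$

For $j<J$ we have $b_{j+1}\ge b_j/8$, so $D_j/16\le D_{j+1}$. By induction, with probability at least $1-2Je^{-k}$,

$$|V_J-r^*|\le D_J\le Ch_0\le Aw/q.\tag{A8}$$

The last inequality holds for large $N$, because $h_0\le w$ and $A/q\to\infty$.

*Exact correction.* Given $G_1,\dots,G_J$, the radius is a continuous function $R(\alpha)$ of the polygon angle. It does not depend on $U$, and $R(\alpha_0)=V_J$.

The gaps between the polygon and the stationary teams of the tier contribute $AwH_0(\alpha)$. By Lemma A.3(3), all other terms together have oscillation at most $18\gamma Nw/q\le Aw/(2q)$. Since $\pi/2-1/2>1$, Lemma A.3(2) gives

$$R(0)\le V_J-Aw/q,\qquad R(\pi/q)\ge V_J+Aw/q .$$

When (A8) holds, choose the smallest $\alpha\in[0,\pi/q]$ with $R(\alpha)=r^*$. Otherwise choose $\alpha_0$. Thus $r(\theta)=r^*$ exactly, with probability at least $1-2Je^{-k}$.

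*Indistinguishability.* Condition on the abilities and signals of the earlier groups. By Lemma A.2(2), the joint density of the signals of $G_j$ is within $Cb_je^{-k}$ in $L^1$ of the density obtained with $s_j=0$. Lemma A.3(1) gives the corresponding bound for the polygon. By convexity, the same bounds hold given only the earlier signals.

Adding these bounds, the law of all $N$ signals is within $CNe^{-k}$ in total variation of a law that does not depend on $r^*$. Conditioning on the event $r(\theta)=r^*$ changes it by at most a further $2Je^{-k}$.

Let $\Pi_\rho$ be the conditioned law of the centred vector, where $\rho=r^*/\binom N2$. Over $T$ independent seasons, the total variation distance is at most $CNTe^{-k}\le C(NT)^{-2}\le1/N$. Passing from signals to results cannot increase it. The interval of targets has normalized length $2D_1/\binom N2\ge ch_0\ge c\psi$. ∎

*Proof of the lower bound in Theorem 3.1.* Apply Theorem 3.2 with $\theta^0=0$ and $\tau=\min(1,B)$. Let $\rho_0,\rho_1$ be the endpoints of $I$. Both $P_{\rho_0}$ and $P_{\rho_1}$ are mixtures over eras, and their total variation distance is at most $2/N$. For any estimator, the two mixture risks therefore sum to at least $|I|(1-2/N)$. ∎

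*Proof of Corollary 3.4.* Write the length bound at parity as $|I|\ge c_0\psi$, and set $c_*=\min(1,c_0^2/2)$. Suppose $\log T\le c_*/(n\Delta^2)$. Then (2) holds and $\log(NT)\le2c_*/(n\Delta^2)$, so $|I|\ge\Delta$.

The null mixture $P_{\rho_0}\otimes P_{\rho_0}$ and the alternative mixture $P_{\rho_0}\otimes P_{\rho_1}$ are within $2/N$ in total variation. The two error probabilities of any test thus sum to at least $1-2/N>1/2$.

Conversely, take $T=\lceil\exp\{C'/(n\Delta^2)\}\rceil$ with $C'$ large. Then $\log(NT)\le n$ for large $N$, and Theorem 3.1 estimates each radius with mean absolute error at most $\Delta/16$. Reject when the two estimates differ by at least $\Delta/2$. Markov's inequality bounds each error probability by $1/4$. ∎

*Proof of Corollary 3.5.* Let $\hat I$ be the interval estimator. By Fubini's theorem, $\int_IQ(\rho\in\hat I)\,d\rho\le L$. Hence some $\rho\in I$ has $P_\rho(\rho\in\hat I)\le L/|I|+1/N$. Since $P_\rho$ is a mixture over eras of radius $\rho$, one of these eras satisfies the same bound. ∎

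## B Proofs for Section 4

Call a graph *$a$-expanding* if every two disjoint sets of $a$ vertices are joined by an edge. The next lemma is of a type known from sorting in rounds (Pippenger, 1987; Alon and Azar, 1988). We include a proof that also covers cyclic orientations.

**Lemma B.1 (Few unresolved pairs).** *In any orientation of an $a$-expanding graph on $N\ge\max(a,2)$ vertices, all but $CaN\log N$ pairs are joined by a directed path in at least one direction.*

*Proof.* Order the strong components topologically, and order each component arbitrarily. Redirecting edges along this order creates no new reachable pair. We may therefore assume that all edges point forward.

Cut the order into consecutive blocks $\mathcal B_1,\dots,\mathcal B_M$ of size $6a$. The leftover vertices belong to at most $6aN$ pairs and will be ignored.

Working backward from $\mathcal C_M=\mathcal B_M$, we choose $\mathcal C_j\subseteq\mathcal B_j$ with $|\mathcal C_j|\ge5a$, such that every $S\subseteq\mathcal C_j$ with $|S|\le a$ has at least $2|S|$ neighbours in $\mathcal C_{j+1}$. To do so, start from $\mathcal B_j$ and repeatedly delete a violating set. Suppose the deleted set reaches size $a$. At that moment it has fewer than $2a$ vertices and fewer than $4a$ neighbours in $\mathcal C_{j+1}$. This contradicts expansion, so fewer than $a$ vertices are deleted.

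Put $u_0=\lceil\log_2a\rceil$. If $j+u_0\le M$, a vertex of $\mathcal C_j$ reaches at least $a$ vertices of $\mathcal C_{j+u_0}$. By expansion, it then reaches all but $a$ of the vertices in later blocks.

For $v\in\mathcal B_i$, let $t(v)$ count the indices $j>i$ for which $v$ has no neighbour in $\mathcal C_j$. Either $i+t(v)\ge M$, or $v$ has a neighbour in some $\mathcal C_j$ with $i<j\le i+t(v)+1$. In both cases, $v$ fails to reach at most $6a\{t(v)+u_0+2\}+a$ later vertices.

By expansion, each index $j$ is counted for fewer than $a$ vertices. So $\sum_vt(v)\le aM\le N/6$, and summing over $v$ proves the lemma. ∎

*Proof of Theorem 4.1.* Put $\Lambda=\min(\log T,N^2)$ and $a=\lceil C_3N^2(\log^4N)/\Lambda\rceil$, where $C_3$ is a large constant fixed below. For large $N$, $3\log N\le a\le N$.

*The graph.* Draw a graph on the teams with edge probability $3(\log N)/a$. It fails to be $a$-expanding with probability at most $N^{2a}N^{-3a}$. By Chernoff's bound, with probability tending to one its maximum degree is at most

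$$D=18(N/a)\log N\le\frac{18\Lambda}{C_3N\log^3N}.$$

Fix a graph with both properties, and let $\mathcal E$ be its edge set.

*Comparators.* Let $\ell=\lceil4\log_2N\rceil$. Following Newman (1964), take geometrically spaced roots:

$$P(x)=\prod_{u=0}^{\ell}(x+2^{-u})^{2\ell}=\prod_{p=1}^{d_0}(x+z_p),\qquad d_0=2\ell(\ell+1).$$

Then $P\ge0$, and $P(x)+P(-x)\ge P(0)\ge e^{-C\log^3N}$ for all real $x$. If $2^{-\ell}\le x\le1$, every ratio $|x-2^{-u}|/(x+2^{-u})$ is at most $1$, and one of them is at most $1/3$. Hence

$$P(-x)/P(x)\le9^{-\ell}\le N^{-12}\qquad(2^{-\ell}\le x\le1).\tag{B1}$$

Assign to each edge $ij$, with $i<j$, a list of $d_0$ opponents $l\le N/2$. Choose them distinct from $i$, from $j$, and from the opponents already assigned to edges at $i$ or $j$. This can be done greedily, since $Dd_0=O(N/\log N)$. All the resulting contrasts use different matches.

Let $\epsilon_1,\dots,\epsilon_{d_0}$ be the contrasts assigned to $ij$ in a given season, and define

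$$Y_{ij}(\pm1)=\prod_{p=1}^{d_0}(\pm\epsilon_p+z_p|\epsilon_p|).$$

By (A1), its mean is $P(\pm x_{ij})\prod_p\omega_p$, where $\omega_p=\mathbb E|\epsilon_p|$.

View $o\in\{\pm1\}^{\mathcal E}$ as an orientation, with $o_{ij}=1$ meaning $i\to j$. Put $Y(o)=\prod_{ij\in\mathcal E}Y_{ij}(o_{ij})$. Independence gives

$$\mathbb EY(o)=W\,\mathsf p(o),\qquad \mathsf p(o)=\prod_{ij\in\mathcal E}\frac{P(o_{ij}x_{ij})}{P(x_{ij})+P(-x_{ij})},\qquad W\ge e^{-C|\mathcal E|\log^3N}.\tag{B2}$$

Here $\mathsf p$ is a probability distribution on orientations. The weight $W$ depends on the season but not on $o$.

Call $o$ *accurate* if every edge with $|x_{ij}|\ge2^{-\ell}$ points from the stronger team to the weaker. By (B1), accurate orientations have $\mathsf p$-probability at least $1-N^{-10}$. In an accurate orientation, ability increases by at most $3N^{-4}$ along any directed edge. A directed path from $i$ to $j$ therefore implies $\theta_i-\theta_j\ge-3N^{-3}$.

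*An estimator for each orientation.* Apply Lemma A.1 to the contrasts with opponents $l>N/2$, taking the largest admissible $d$ in part 1. For every pair, this gives:

* an estimator $\hat F_{ij}$ of $\theta_i-\theta_j$, with absolute bias at most $Ce^{-cN}$;
* an estimator $\hat A_{ij}$ of $|\theta_i-\theta_j|$, with absolute bias at most $C/N$.

Their second moments are at most $e^{CN}$. They are independent of all the $Y(o)$, because they use different matches.

For $i<j$, select $\hat F_{ij}$ if $o$ has a path from $i$ to $j$. Failing that, select $-\hat F_{ij}$ if it has a path from $j$ to $i$. If it has neither, select $\hat A_{ij}$. Let $\hat\rho(o)$ be the average of the selected values.

For accurate $o$, Lemma B.1 gives

$$|\mathbb E\hat\rho(o)-\rho|\le CN^{-3}+C\,\frac{aN\log N}{N^2}\cdot\frac1N .$$

For other $o$, the left side is at most $C$. Define $Y=\sum_oY(o)$ and $Z=\sum_oY(o)\hat\rho(o)$. By (B2),

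$$\mathbb EY=W,\qquad |\mathbb EZ-\rho W|\le\delta W,\qquad \delta=CaN^{-2}\log N\le\frac{C\log^5N}{\Lambda}.\tag{B3}$$

*Pooling.* Each $|Y_{ij}(\pm1)|$ is at most $2^{d_0}$. Thus $1/W$ and the $L^2$ norms of $Y$ and $Z$ are all at most

$$K=\exp(C|\mathcal E|\log^3N+CN).$$

We have $|\mathcal E|\le ND$ and, for large $N$, $\Lambda\ge N\log^5N$. Choosing $C_3$ and then $N_0$ large gives $K\le e^{\Lambda/8}\le T^{1/8}$.

Let bars denote averages over the $T$ seasons. Because every season has the same radius, (B3) yields

$$|\mathbb E\bar Z-\rho\bar W|\le\delta\bar W .$$

By Chebyshev's inequality, both $\bar Y$ and $\bar Z$ lie within $N^{-3}/K\le N^{-3}\bar W$ of their means, except with probability at most $2K^4N^6/T\le N^{-3}$. When they do, $|\bar Z/\bar Y-\rho|\le C(\delta+N^{-3})$.

Estimate $\rho$ by the point of $[0,B]$ nearest to $\bar Z/\bar Y$, or by zero if $\bar Y=0$. The mean absolute error is at most $C(\delta+N^{-3})\le C(\log^5N)/\Lambda$.

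Finally, for $N\log^{11}N\le\log T\le N^2$, the ratio of this bound to $\psi$ is at most $C(\log^5N)\sqrt{N/\log T}\le C\log^{-1/2}N$, which tends to zero. ∎
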